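# Anchored Randomized Generalization for Aggregate Suppression over Hidden Databases of Bounded Skew

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized generalization, due to Jin, Zhang, Mone and Das, hides COUNT and SUM aggregates by letting each tuple match several similar values of a mandatory search attribute. Its guarantee is stated for $u^{2/3}$ queries per set of $u$ similar values. We raise this to $\Omega(u/(\kappa\log u))$, where $\kappa$ is the ratio of a public cap on the tuples per value to a public floor on their average. Below this cost, an adaptive adversary cannot distinguish any two histograms that respect the cap and the floor. We assume a floor of at least $Cu\log u$ tuples per set, and that the displayed attributes are independent of the generalized one. If queries do not overflow and $2\le\kappa\le u^{1-\Omega(1)}$, the bound is optimal up to a constant among all generalizations fixed before the queries. For polynomially many sets with common parameters, bounded $\kappa$ and an explicit prior, we also determine the best tradeoff between query cost and aggregate error up to constants, for costs up to order $u/\log u$ per set.

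## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

A web database must show individual tuples to its customers, yet its owner may wish to keep the totals secret.

**Example 1:** A car dealer lets customers search by ZIP code. A competitor uses the same form to estimate the dealer's inventory.

**Example 2:** The competitor suspects that the dealer has withdrawn from three quarters of a city, knows which ZIP codes would be affected, and wants to confirm the suspicion.

Jin, Zhang, Mone and Das [1] addressed Example 1 without dummy tuples. They partition the values of a mandatory attribute into *generalizable value sets* (GVS), such as the ZIP codes of a city. Each tuple is returned for its own value and for some random values of the same GVS. Their main theorem [1, Theorem 4.2] concerns the algorithm RG-SUPPRESS and $G$ such sets, each of size at least $u$. It states that $w\,u^{2/3}$ queries do not locate an aggregate $\mathrm{Res}(Q_A)$ in an interval of width $\varepsilon$ with confidence $\delta$. The width it allows is at most
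$$2\,\mathrm{erf}^{-1}(\delta)\,\frac{\gamma\,\mathrm{Res}(Q_A)}{\sqrt{48\,wG}\;u^{1/3}},\tag{1}$$
where $\gamma$ is the factor within which the count of each GVS is to be hidden. The exponent $2/3$ comes from a Prouhet–Tarry–Escott (P-T-E) identity of order two, and higher orders were left open. We ask for the best guarantee that any randomized generalization can provide.

### 1.2 Highlights of Proposed Approach

Higher-order moment matching is well understood in support-size estimation, where it gives thresholds of order $u/\log u$ [5, 6, 7, 8]. Those lower bounds are free to construct their own hard instances. A database owner is *given* the instance. Every tuple must still match its true value, no tuple may be invented, and the number of tuples may be arbitrarily large.

Our algorithm, RG-ANCHOR, draws random lists of values first and assigns the tuples to them afterwards. Its main ingredient is an *anchored* P-T-E design. Every list contains values at which the database has tuples, yet the low-order moments of the lists are those of one fixed, symmetric distribution. Tuples share lists in bundles of random length, which makes the guarantee independent of the database size.

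### 1.3 Summary of Contributions

Our guarantees use the model of §2. Each GVS has a public cap and a sufficiently large public floor, and the displayed attributes are independent of the mandatory one.

- We construct anchored P-T-E designs of every order (Theorem 3.1).
- We hide the entire histogram of a GVS against $\Omega(u/(\kappa\log u))$ adaptive queries, with no prior on the histogram (Theorem 4.1). This also covers Example 2.
- For bounded $\kappa$, $G\le u^{O(1)}$ sets with common parameters, and $w\le(G+1)/2$, we raise the query cost from $w\,u^{2/3}$ to $\Omega(w\,u/\log u)$. For fixed $\gamma,\delta$, we simultaneously raise the relative width from $O(u^{-1/3}(wG)^{-1/2})$ to $\Omega(G^{-1/2})$ under an independent prior, and to $\Omega(w^{-1/2})$ under a correlated prior (Theorem 4.3).
- We give an attack on every generalization that is fixed before the queries, assuming no overflow (Theorem 5.1). It matches the single-GVS bound for $2\le\kappa\le u^{1-\Omega(1)}$, and the $w^{-1/2}$ tradeoff for bounded $\kappa$.

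The results are asymptotic. The constants are large, and we report no experiments.

We fix the model in §2, present the design in §3 and the algorithm in §4, and give the attack in §5. Related work and conclusions follow in §6 and §7. The appendices contain the proofs.

## 2. PRELIMINARIES

We write $C$ and $c_*$ for large and small positive absolute constants, which may change from line to line. Numbered constants are fixed. Distance between distributions means total variation distance.

### 2.1 Model of Hidden Databases

Every query to the database $D$ specifies a value of the mandatory attribute $A_1$, whose domain $\Theta_1$ is partitioned into $G$ GVS. Consider a GVS $U$ of size $u$. Let $n_v$ be the number of tuples with value $v\in U$, and let $n=n(U)=\sum_v n_v$. Each GVS has a public integer *floor* $n_0$ and *cap* $M$. Its histogram $(n_v)$ is **admissible** if
$$n\ge n_0\quad\text{and}\quad n_v\le M\ \text{ for all }v\in U.$$
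We put $\kappa=uM/n_0\ge1$. Some cap is needed, because a value that holds most of the tuples exposes them to a single query.

A *generalization* assigns each tuple $t$ a set $V_{RG}(t)$ with $t[A_1]\in V_{RG}(t)\subseteq U$, before any query is made. The *record* of $t$ consists of its other attributes, including a key. The query $A_1=v$ returns the unordered set of records of all $t$ with $v\in V_{RG}(t)$, with $A_1$ displayed as $U$. Further predicates, and top-$k$ truncation by a score of the displayed data, are functions of this answer. Our guarantees therefore cover them.

For the guarantees we assume that, given the histograms, the records are independent. Those of $U$ follow a fixed, possibly public, distribution that depends neither on the histograms nor on $t[A_1]$. Some such assumption is necessary, since street addresses would reveal ZIP codes and consecutive keys would reveal $n$.

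### 2.2 Objective of Aggregate Suppression

We use the privacy game of [1, 2], with confidence understood as posterior probability under a stated prior.

**DEFINITION 1.** A scheme has an $\langle\varepsilon,\delta,c,p\rangle$-guarantee for an aggregate $Q_A$ if the following holds for every adaptive adversary with at most $c$ queries. With probability at least $1-p$, no interval of width $\varepsilon$ has posterior probability greater than $\delta$ of containing $\mathrm{Res}(Q_A)$.

We consider aggregates $\mathrm{Res}(Q_A)=\sum_t f(t)$, where $f(t)\in[0,1]$ is a function of the record. After scaling, this includes COUNT and bounded nonnegative SUM queries with selection conditions on the non-mandatory attributes.

### 2.3 Objective of Utility Preservation

Before truncation, an answer contains every exact match, and otherwise only real tuples of the same GVS. We also want both the answers and the sets $V_{RG}(t)$ to be small.

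### 2.4 Running Example

Let $U$ be the ZIP codes of a city. If $n\in[n_0,\gamma n_0]$ and no code has more than twice the average count, we may take $\kappa\approx2\gamma$. With $\kappa=4$, both a fully stocked city and a city with only a quarter of its codes fully stocked are admissible.

## 3. ANCHORED GENERALIZATION

### 3.1 Problem of Matching Power Sums

RG-SUPPRESS equalizes $\sum_t|V_{RG}(t)|^i$ for $i=1,2$. Raising the order alone leaves two problems.

First, unmatched moments become visible in a large database. For $\gamma=2$, RG-SUPPRESS trades five sets of size 3 for nine of size 1 and one of size 6. The sums of $k(k-1)(k-2)$ over these sizes $k$ are 30 and 120. With uniformly distributed values, the expected number of tuples common to three answers thus differs by a factor of four. This number is large when $n\gg u^3$, so the bound on threefold repeats in [1, Appendix E] fails for large $n$. We compare against (1) as stated, but use no theorem of [1].

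Second, power sums of the sizes say nothing about where the sets lie. In Example 2, every set must meet the stocked quarter of the city, and the adversary knows which quarter to examine.

### 3.2 Basic Idea of Anchored Generalization

We address the second problem here and the first in §4. For a list of values from $U$, with repetitions allowed, let $X=(X_v)_{v\in U}$ be its vector of multiplicities. Given integers $s$ and $h$, put
$$B=2sh^2,\qquad \nu(K)\propto K^{-3}\quad(s\le K\le B).$$
A **reference list** consists of $K+1$ independent uniform values, where $K$ is drawn from $\nu$.

**THEOREM 3.1.** *There is a constant $C_0$ with the following property. Let $h\ge3$, $d\ge2$ and $s$ be integers, and let $\theta\ge1$ satisfy $s\ge C_0d\theta$. Let $\pi$ be a distribution on $U$ with $\pi_v\le d/u$ for all $v$. Then there is a distribution on lists of length between 3 and $B+1$ such that:*

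*(i) the first three entries are independent, with distributions $\pi$, $\pi$ and uniform;*

*(ii) every polynomial $g$ of total degree at most $h$ with $g(0)=0$ satisfies*
$$\theta\,\mathbb E\,g(X)=\mathbb E_{\rm ref}\,g(X).\tag{2}$$

Appendix B gives the proof. The distribution is found by a linear program with $O(h^2)$ equations and $O(B^2)$ variables. Taking $g$ to be a power of the list length recovers the power-sum equations of [1], with ratio $\theta$. The new feature is that all multivariate moments match even though each list is anchored in the support of $\pi$.

## 4. RG-ANCHOR

### 4.1 Design for a Single GVS

RG-ANCHOR takes an order $h\ge3$ and an error parameter $\eta\in(0,1/2]$. For a sufficiently large constant $C_1$, its public parameters are
$$N_0=\lceil C_1u\ln(2u/\eta)\rceil,\qquad \beta=\frac{n_0}{4N_0},\qquad s=\lceil48C_0\kappa\rceil.$$

It cuts a row of $n$ empty slots at random into bundles of mean length about $\beta$. Each bundle receives a list from Theorem 3.1, with $\pi$ close to the true histogram. The ratio $\theta$ is randomized so that the number of bundles an adversary encounters looks Poisson. Finally, the tuples are matched to slots whose lists contain their true values. Appendix A gives the pseudo-code.

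We compare the result with a **reference experiment**, which exists only in the analysis. It has $\mathrm{Poisson}(N_0)$ independent bundles. Each has a reference list and an independent geometric number of fresh records, with mean $\beta$. This experiment does not depend on the histogram.

**THEOREM 4.1.** *In the model of §2.1, suppose $n_0\ge4N_0$. For every admissible histogram and every adaptive adversary making at most $q$ queries in $U$, the views under RG-ANCHOR and under the reference experiment are at distance at most*
$$\eta+N_0\left(\frac{C_2\,\kappa\,h\,q}{u}\right)^{h}.\tag{3}$$
*Moreover, $|V_{RG}(t)|\le C\kappa h^2$ for every $t$, and each answer has expected size at most $CM$.*

Appendix C gives the proof. For fixed $h,\kappa,\eta$, the theorem protects against $u^{1-1/h}$ queries up to a logarithmic factor, using sets of bounded size. For $h=\lceil\ln(N_0/\eta)\rceil$, the distance is at most $2\eta$ whenever
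$$q\le \frac{c_*\,u}{\kappa\ln(2u/\eta)}.\tag{4}$$
Answers of size $\Omega(M)$ are unavoidable for a guarantee of this kind, because an admissible histogram may have $M$ tuples at the queried value.

### 4.2 Anchored Generalization for All GVS

Fix $\eta\in(0,1/2]$ and let $L=\ln(|\Theta_1|/\eta)$. We run the algorithm independently in each GVS, with error parameter $\eta'=\eta/(2G)$ and order $h=\lceil\ln(N_0/\eta')\rceil$. The parameters $u,n_0,M$ may differ between GVS. Put
$$q=\left\lfloor c_*\min_U\frac{u}{\kappa L}\right\rfloor.\tag{5}$$

**THEOREM 4.2.** *In the model of §2.1, suppose $n_0\ge CuL$ in every GVS, and let $w\ge1$ be an integer. For every adaptive adversary with at most $wq$ queries, there is a simulator that knows the public parameters and record distributions and adaptively reads the histograms of at most $w-1$ GVS. For every family of admissible histograms, its output is within distance $\eta$ of the adversary's view.*

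Appendix D gives the proof. Whatever its prior knowledge, the adversary thus pays more than $q$ queries for each GVS about which it gains direct information.

### 4.3 Privacy Guarantees of RG-ANCHOR

To obtain a width comparable with (1), we must specify a prior. Let $\gamma>1$. Suppose that all GVS have the same floor $n_0$, the same record distribution, and $\kappa\ge\gamma$. With $H=\lfloor(\gamma-1)n_0/2\rfloor$, let
$$n(U)=n_0+H\,I_U+R_U.$$
Given a parameter $\xi$, all these variables are independent, with $I_U\sim\mathrm{Bernoulli}(\xi)$ and $R_U$ uniform on $\{0,\dots,H-1\}$.

- In the **independent prior**, $\xi=1/2$.
- In the **correlated prior**, $\xi$ is uniform on $[0,1]$. The adversary is then also uncertain about the overall scale of the database.

In both cases each count is uniform on the segment $[n_0,\gamma n_0]$ up to rounding, as in the analysis of [1]. Given the counts, the histograms are drawn independently. That of $U$ may follow any distribution on admissible histograms with total $n(U)$ that depends only on $U$ and $n(U)$.

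**THEOREM 4.3.** *Assume this setting and the hypotheses of Theorem 4.2. Let $\delta,p\in(0,1)$, $\eta\le\delta p/4$ and $w\le(G+1)/2$. Suppose that $\bar f=\mathbb Ef>0$ and that $n_0$ is sufficiently large in terms of $\delta,p,\gamma,\bar f$. Then RG-ANCHOR has an $\langle\varepsilon,\delta,wq,p\rangle$-guarantee if*
$$\varepsilon\le c_*\,\delta p\left(1-\frac1\gamma\right)\mathbb E[\mathrm{Res}(Q_A)]\cdot
\begin{cases}G^{-1/2}&\text{for the independent prior,}\\ w^{-1/2}&\text{for the correlated prior.}\end{cases}\tag{6}$$

Appendix E gives the proof. Consider fixed $\gamma,\kappa,\delta,p$ and $|\Theta_1|\le u^{O(1)}$, where $u$ is the smallest GVS size. The query cost then exceeds that of [1] by a factor $\Omega(u^{1/3}/\log u)$. At the same time, the width exceeds (1) by a factor $\Omega(u^{1/3}\sqrt w)$ for the independent prior and $\Omega(u^{1/3}\sqrt G)$ for the correlated prior.

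## 5. A MATCHING ATTACK

A defender might hope to do better through stronger correlations among the sets $V_{RG}(t)$, or through much larger answers. The next theorem allows both. It makes no independence assumption on the records.

**THEOREM 5.1.** *Suppose that keys are distinct and no query overflows. There are attacks, using only the public parameters, with the following properties against every generalization.*

*(a) If $u\ge3$ and the histogram of $U$ is admissible, the sum of $f$ over the tuples of $U$ has an unbiased estimator with expected query cost at most $Cu/\ln u$ and second moment at most $C(uM)^2$.*

*(b) If all GVS are admissible and share $u\ge3$, $n_0$ and $M$, then for every integer $w\ge1$, $\mathrm{Res}(Q_A)$ has an unbiased estimator with expected query cost at most $Cwu/\ln u$ and standard deviation at most $C\kappa|D|/\sqrt w$.*

*(c) If $\kappa\ge2$ and $r=u/\kappa$, then $O(r/\ln r)$ queries distinguish a GVS with $n_0$ tuples from one with $M$ tuples at every value. The error probability tends to zero as $r\to\infty$.*

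Appendix F gives the proof. By (c), the cost (4) is optimal up to a constant when $\eta$ is a small constant and $2\le\kappa\le u^{1-\Omega(1)}$.

Next, fix $\kappa,\gamma,\delta,p,\bar f$, and consider $G\le u^{O(1)}$ GVS with common parameters. By (b) and the inequalities of Markov and Chebyshev, $O(wq)$ queries give an interval of relative width $O(w^{-1/2})$ with any fixed coverage probability. The correlated case of (6) is therefore optimal up to constants in this regime.

## 6. RELATED WORK

**Aggregate Estimation and Suppression:** Dasgupta et al. introduced aggregate suppression using dummy tuples [2], and later gave unbiased estimators for unprotected databases [3]. The closest work is [1], from which we take the framework, the segments and the connection with P-T-E. Zhang, Zhang and Das [4] study suppression for keyword search engines.

**Moment Matching:** Raskhodnikova et al. [5] constructed integer distributions with many proportional moments. Valiant and Valiant [6] and Wu and Yang [7, 8] established thresholds of order $u/\log u$ for support size and distinct elements. Approximate inclusion–exclusion [9] and bounded indistinguishability of symmetric distributions [10, 11] are closely related. The passage from matched moments to small statistical distance follows this literature. We add the anchoring to a prescribed histogram, its exact realization by real tuples, and the analysis of adaptive queries against the resulting asymmetric design. Interpolation at the squares, with extra nodes to force decay, is taken from Špalek [12], who builds on ideas of Buhrman and Szegedy.

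**Unseen Species:** Our attack uses the smoothed Good–Toulmin weights of Orlitsky, Suresh and Wu [13] and the randomized debiasing of Rhee and Glynn [14]. Eriksson [15] handles dependent set-valued samples of bounded size, and transfers lower bounds by replicating species, a device related to our bundles. Our attack needs no bound on answer sizes, because it begins with a pruning round in the spirit of [16].

## 7. CONCLUSION

In the model of §2, with no overflow, $n_0\ge Cu\log u$ and $2\le\kappa\le u^{1-\Omega(1)}$, randomized generalization can hide a GVS for $\Theta(u/(\kappa\log u))$ queries and no longer. RG-ANCHOR attains this order for every admissible histogram. Practical constants, smaller floors, and records correlated with the mandatory attribute remain open.

## APPENDIX

## A. PSEUDO-CODE OF RG-ANCHOR

**Algorithm 1** RG-ANCHOR for one GVS

1. Let $\pi$ be the histogram restricted to $\{v:n_v\ge n/(8u)\}$ and normalized. Put $d=\lceil2uM/n\rceil$ and $m=n/\beta$.
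2. Cut each of the $n-1$ gaps in a row of $n$ slots independently with probability $1/\beta$. Let $N$ be the number of resulting bundles.
3. Draw $\Gamma$ from the Gamma distribution with shape $N+1$ and scale 1. If $\Gamma\notin[m/4,4m]$, fail. Otherwise put $\theta=\Gamma/N_0$.
4. Give each bundle an independent list from Theorem 3.1 with parameters $h,d,s,\theta,\pi$.
5. Without looking at the records, find a perfect matching of tuples to slots such that $t[A_1]$ is among the first three entries of the list of its slot. If there is none, fail.
6. Let $V_{RG}(t)$ be the set of all entries of that list. On failure, set $V_{RG}(t)=\{t[A_1]\}$ for all $t$.

We check that Theorem 3.1 applies in step 4. Step 1 leaves out fewer than $n/8$ tuples, so $\pi_v\le8M/(7n)\le d/u$. Since $n\le uM$, we have $2\le d\le3uM/n$. Also $m=4N_0n/n_0\ge4N_0$, so
$$1\le n/n_0\le\theta\le16\,n/n_0.\tag{7}$$
Hence $d\theta\le48\kappa$ and $s\ge C_0d\theta$.

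## B. PROOF OF THEOREM 3.1

### B.1 An Extrapolation Inequality

**LEMMA B.1.** *If $h\ge3$ and $F$ is a polynomial of degree at most $h$, then for every complex $y$,*
$$|F(y)|\le Ce^{4\sqrt{|y|}}\sum_{x=1}^{h^2}x^{-4}|F(x)|.$$

PROOF. Interpolate $F$ at the nodes $\{1^2,\dots,h^2\}\cup\{2,3,5,6\}$. The Lagrange polynomial of the node $x$ is
$$\ell_x(y)=\ell_x(0)\prod_{x'\ne x}\Big(1-\frac y{x'}\Big),\qquad \ell_x(0)=\prod_{x'\ne x}\frac{x'}{x'-x}.$$
By Euler's product for $\sinh$, the first product has modulus at most $(1+|y|)^4e^{\pi\sqrt{|y|}}\le Ce^{4\sqrt{|y|}}$.

For $x=j^2$, the other squares contribute the factor $2(h!)^2/((h-j)!\,(h+j)!)\le2$ to $|\ell_x(0)|$. The four extra nodes contribute at most $Cx^{-4}$. For an extra node $x$, $|\ell_x(0)|$ is bounded uniformly in $h$ because $\prod_i i^2/|i^2-x|$ converges. ∎

### B.2 Lists with Too Few Anchors

Let $b(k,K)=\Pr\{\mathrm{Bin}(K,1/d)=k\}$ and $\omega(k,K)=K^{-3}b(k,K)$. The next lemma shows that a low-degree polynomial cannot concentrate its weight on $k\le1$.

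**LEMMA B.2.** *There is an absolute integer $z_0$ such that the following holds for all integers $d\ge2$, $h\ge3$, $a\ge z_0d$ and $B\ge73dh^2$. Every polynomial $P(k,K)$ of total degree at most $h$ satisfies*
$$\sum_{K=a}^B\sum_{k=0}^1\omega\,|P|\ \le\ \frac12\sum_{K=a}^B\sum_{k=2}^K\omega\,|P|.$$

PROOF. For $0<k'<K'$, the entropy bound on binomial coefficients [17, Lemma 4.7.1] gives $b(k',K')\ge(8k')^{-1/2}\exp(-K'\,\mathrm{KL}(k'/K'\,\|\,1/d))$. Relative entropy is at most $\chi^2$-divergence, so
$$b(k',K')\ge(8k')^{-1/2}\exp\Big(-\frac{2(k'-K'/d)^2}{K'/d}\Big).\tag{8}$$

Fix $k\in\{0,1\}$ and $K\in[a,B]$, and put $z=K/d\ge z_0$. Then $b(k,K)\le2ze^{-z}$. We choose points $(k_x,K_x)$, $1\le x\le h^2$, on a line through $(k,K)$.

*Case 1: $z\le4h^2$.* Put $j=\lceil16z\rceil$ and $(k_x,K_x)=(k+j+x,\;K+d(j+x))$. Then $K_x\le d(18z+h^2)\le B$. Also $|k_x-K_x/d|\le z$ and $K_x/d\ge17z$.

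*Case 2: $z>4h^2$.* Put $j=\lfloor z\rfloor-k$ and $(k_x,K_x)=(k+j+x,\;K)$. Then $|k_x-K_x/d|\le h^2<z/4$ and $K_x/d=z$.

In both cases $2\le k_x<K_x$, $a\le K_x\le B$, $k_x\le19zx$ and $K_x\le19xK$. The exponential in (8) is at least $e^{-z/8}$. Therefore
$$\omega(k,K)\le C\,x^{7/2}z^{3/2}e^{-7z/8}\,\omega(k_x,K_x).$$

The polynomial $F(x)=P(k_x,K_x)$ has degree at most $h$, and $F(-j)=P(k,K)$ with $0\le j\le17z$. Lemma B.1 gives
$$\omega(k,K)|P(k,K)|\le Cz^{3/2}e^{4\sqrt{17z}-7z/8}\sum_{x=1}^{h^2}\omega(k_x,K_x)|P(k_x,K_x)|.$$
Choose $z_0$ so that the factor in front of the sum is at most $1/8$ for all $z\ge z_0$.

Once $k$ and the case are fixed, the point $(k_x,K_x)$ determines $K$ and $x$. Summing over $(k,K)$ thus uses each point at most four times, which proves the lemma. ∎

### B.3 Existence of the Design

For $P$ of total degree at most $h$, put $\bar P(K)=\sum_kb(k,K)P(k,K)$. By the formula for binomial factorial moments, $\bar P$ is a polynomial of degree at most $h$. We seek weights $\mu\ge0$ on the integer points $\Omega=\{(k,K):2\le k\le K\le B\}$ such that
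$$\sum_\Omega\mu\,P=\mathbb E_\nu\bar P+(\theta-1)\bar P(-1)\quad\text{for all such }P.\tag{9}$$
By Farkas' lemma, they exist if the right side is nonnegative whenever $P\ge0$ on $\Omega$. Fix such a $P$.

Let $a=z_0d$. For large $C_0$ we have $s\ge2a$ and $B\ge73dh^2$. Put
$$S_t=\sum_{K=t}^BK^{-3}\bar P(K),\qquad T=\sum_{K=s}^BK^{-3}|\bar P(K)|.$$
Lemma B.2, with lower limits $a$ and $s$ respectively, gives $S_a\ge0$ and $T\le3S_s$. The normalizing sum of $\nu$ is at most $2/s^2$, so
$$\mathbb E_\nu\bar P\ge s^2S_s/2\ge0.\tag{10}$$

For each integer $t\in[s,2s)$, apply Lemma B.1 to $x\mapsto\bar P(tx)$, and average over $t$. All the points $tx$ lie in $[s,B]$. The pairs with $tx=K$ have distinct values $x>K/(2s)$, so their weights $x^{-4}$ sum to at most $C(s/K)^3$. Hence
$$|\bar P(y)|\le Cs^2T\le Cs^2S_s\qquad(y\in\mathbb C,\ |y|\le2s).$$
Cauchy's estimate gives $|\bar P'(y)|\le CsS_s$ for $|y|\le s$. Thus $\bar P(K)\le\bar P(-1)+CKsS_s$ for $1\le K<s$, and
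$$0\le S_a\le S_s+\bar P(-1)\sum_{a\le K<s}K^{-3}+\frac{CsS_s}{a}.$$
The sum in this display is at least $1/(8a^2)$. Together with (10), this yields
$$-\bar P(-1)\le CasS_s\le C\,\frac ds\,\mathbb E_\nu\bar P.$$
Since $s\ge C_0d\theta$, the right side of (9) is nonnegative for large $C_0$. So $\mu$ exists, and $P=1$ shows that its total mass is $\theta$. As (9) is affine in $\theta$, we may take $\mu$ affine in $\theta$ over the permitted interval.

Define the distribution $\pi'$ by $\pi'_v=(d/u-\pi_v)/(d-1)$. The mixture $\frac1d\pi+(1-\frac1d)\pi'$ is uniform. To generate a list, draw $(k,K)$ from $\mu/\theta$. Then independently draw $k$ values from $\pi$, $K-k$ values from $\pi'$, and one uniform value. Placing two of the $\pi$-values and the uniform value first gives (i).

For (ii), let $P(k,K)$ be the expectation of $g(X)$ for a list generated from $(k,K)$, where $0\le k\le K$. By the formula for multinomial factorial moments, $P$ is a polynomial of total degree at most $h$. Likewise, the expectation $F(j)$ of $g$ for $j\ge0$ uniform values is a polynomial in $j$. The mixture identity gives $\bar P(K)=F(K+1)$ for all integers $K\ge0$, and hence identically. Thus $\bar P(-1)=F(0)=g(0)=0$, and (9) becomes (2). ∎

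## C. PROOF OF THEOREM 4.1

Throughout, $m\ge4N_0\ge4C_1u\ln(2u/\eta)$, with $C_1$ sufficiently large.

### C.1 The Tuples Can Be Matched

**LEMMA C.1.** *Algorithm 1 fails with probability at most $\eta/4$.*

PROOF. By Chernoff bounds, $N\in[0.9m,1.1m]$ and $\Gamma\in[m/4,4m]$ except with probability $Ce^{-c_*m}$. The distribution of the first three entries of a list does not depend on $\theta$. We may therefore draw these triples in advance, independently of each other and of the bundle lengths.

Suppose each bundle is marked independently with probability $\alpha$, and let $W$ be the fraction of slots in marked bundles. We claim that
$$\Pr\{W\notin[2\alpha/3,\,3\alpha/2]\}\le Ce^{-c_*\alpha m}.\tag{11}$$
The bundle lengths are an initial segment of an i.i.d. geometric sequence with mean $\beta$, with the last one truncated. Let $Y_i$ be the $i$-th term of this sequence times its mark. Then $\mathbb EY_i=\alpha\beta$ and $\mathbb EY_i^j\le\alpha\,j!\,\beta^j$. By Bernstein's inequality, a sum of $l$ such terms deviates from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/(4l\alpha\beta^2+2\beta\tau))$. When $N\in[0.9m,1.1m]$, the quantity $nW$ lies between the sums with $l=\lceil0.8m\rceil$ and $l=\lfloor1.1m\rfloor$. Taking $\tau=\alpha n/10$ proves (11).

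Write $n(S)=\sum_{v\in S}n_v$. By Hall's theorem, it suffices that for each $S\subseteq U$, at most $n(S)$ slots have their whole triple in $S$. This is trivial if $S=U$ or $\pi(S)=0$. Two cases remain.

*Case 1: $0<\pi(S)\le1/2$.* Let $S'=S\cap\operatorname{supp}\pi$, and mark the bundles whose first two entries lie in $S'$. The marking probability is $\pi(S')^2\le\pi(S')/2$, and $\pi(S')\ge|S'|/(8u)$. By monotonicity and (11) with $\alpha=\pi(S')/2$,
$$W\le\tfrac34\pi(S')\le n(S')/n$$
except with probability $Ce^{-c_*m|S'|/u}$. This event depends only on $S'$.

*Case 2: $\pi(S)>1/2$ and $T=U\setminus S\ne\emptyset$.* Put $x=\pi(T)<1/2$ and $y=|T|/u$. Mark the bundles whose triple meets $T$. Then
$$\alpha=1-(1-x)^2(1-y)\ge\tfrac32x+\tfrac14y,\qquad n(T)/n\le x+\tfrac18y\le\tfrac23\alpha.$$
By (11), at least $n(T)$ slots are marked, except with probability $Ce^{-c_*m|T|/u}$. At most $n(S)$ slots are then unmarked.

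A union bound over nonempty $S'$ and $T$ gives a total failure probability of at most
$$Ce^{-c_*m}+C\big((1+e^{-c_*m/u})^u-1\big)\le\eta/4.\qquad∎$$

### C.2 Comparison with the Reference Experiment

Let $\Delta$ be the second term of (3). We may assume that $\Delta<1$, and that the adversary is deterministic and makes exactly $q$ distinct queries.

**Step 1: Reduction to the lists.** Omit the matching and put an independent record in every slot. If $\Gamma$ is out of range, output a failure symbol. The matching ignores the records, so by Lemma C.1 this changes the view by at most $\eta/4$. Call the result the *slot experiment*.

In both experiments, also tell the adversary which bundles each query returns, and the multiplicity of the queried value in their lists. Bundles are numbered in order of discovery, with ties broken at random. This can only increase the distance.

Given $N$, the bundle lengths form a uniform composition of $n$. The bundle contents (lengths and records) are therefore exchangeable, and they are independent of the lists. The next bundle discovered depends only on the lists, the tie-breaking and the contents already seen. So the view has the same distribution if the $i$-th discovered bundle receives the $i$-th content in the row.

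Extend the row, with its cuts and records, to infinity. This gives an i.i.d. sequence of contents, which we call the *tape*. The tape determines $N$ and agrees with the first $N-1$ contents. The reference experiment can take its contents, in order of discovery, from the same tape.

At a further cost of $\eta/4$, fix a tape with $N\in[0.9m,1.1m]$. A transcript is now described by the nonzero vectors $x_1,\dots,x_\ell\in\mathbb N^q$ of multiplicities of the discovered bundles, indexed by query order. If $\ell\le2N_0$, then $\ell<N$. The transcript then shows the same contents, and determines the same query sequence $Q$, in both experiments.

Let $\ell_x=|\{i:x_i=x\}|$, and let $\mathcal E$ be the event that exactly $\ell_x$ lists have restriction $X_Q=x$, for every $x\ne0$. The probability of the transcript is $\Pr(\mathcal E)$ times a tie-breaking factor that is the same in both experiments.

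**Step 2: Intensities.** For fixed $Q$ and $x\ne0$, define
$$\lambda(x)=N_0\Pr\nolimits_{\rm ref}\{X_Q=x\},\qquad\lambda_\Gamma(x)=N_0\,\theta\Pr\nolimits_\theta\{X_Q=x\}.$$
Let $\Lambda$ and $\Lambda_\Gamma$ be their sums over $x\ne0$. Put $Z=\sum_{v\in Q}X_v$ and $A_x=\prod_{v\in Q}\binom{X_v}{x_v}$.

The Bonferroni inequalities state that for integers $Y,l\ge0$,
$$\Big|\mathbf 1\{Y=0\}-\sum_{i<l}(-1)^i\binom Yi\Big|\le\binom Yl.$$
Let $j=\sum_vx_v\le h$. We have $\mathbf 1\{X_Q=x\}=A_x\mathbf 1\{Z-j=0\}$, and $Z\ge j$ whenever $A_x\ne0$. Taking $l=h-j$, this indicator lies between two polynomials in $X$ that differ by $2A_x\binom{Z-j}{h-j}$. Both have degree at most $h$ and vanish at $0$. By (2),
$$\lambda_\Gamma(x)\ge\lambda^-(x):=\Big(\lambda(x)-2N_0\,\mathbb E_{\rm ref}\Big[A_x\binom{Z-j}{h-j}\Big]\Big)_+.$$
For $j>h$, put $\lambda^-(x)=0$. The same argument applied to $\mathbf 1\{Z\ge1\}$ gives
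$$\Lambda_\Gamma\le\Lambda^+:=\Lambda+2N_0\,\mathbb E_{\rm ref}\binom Zh.$$

The sum of $A_x$ over all $x$ of total $j$ is $\binom Zj$. Also $\binom Zj\binom{Z-j}{h-j}=\binom hj\binom Zh$ and $\mathbf 1\{Z>h\}\le\binom Zh$. Consequently,
$$(\Lambda^+-\Lambda)+\sum_{x\neq0}\big(\lambda(x)-\lambda^-(x)\big)\le2^{h+2}N_0\,\mathbb E_{\rm ref}\binom Zh\le2^{h+2}N_0\Big(\frac{e(B+1)q}{hu}\Big)^h\le\Delta.\tag{12}$$
The last inequality fixes $C_2$, using $B+1\le C\kappa h^2$. By symmetry of the reference list, $\lambda$, $\lambda^-$, $\Lambda$ and $\Lambda^+$ do not depend on $Q$.

**Step 3: Removing the dependence on $N$.** Given $\Gamma$, the counts $\ell_x$ are multinomial. Integrating against the density $e^{-\Gamma}\Gamma^N/N!$ gives
$$\Pr\nolimits_{\rm slot}(\mathcal E)=\int_{m/4}^{4m}\frac{e^{-\Gamma}(\Gamma-\Lambda_\Gamma)^{N-\ell}}{(N-\ell)!}\prod_x\frac{\lambda_\Gamma(x)^{\ell_x}}{\ell_x!}\,d\Gamma.$$
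Use $\lambda_\Gamma\ge\lambda^-$ and $\Gamma-\Lambda_\Gamma\ge(\Gamma-\Lambda^+)_+$. With $\Gamma'$ a Gamma variable of shape $N-\ell+1$, we obtain
$$\Pr\nolimits_{\rm slot}(\mathcal E)\ge\Pr\{\Lambda^++\Gamma'\in[m/4,4m]\}\cdot e^{-\Lambda^+}\prod_x\frac{\lambda^-(x)^{\ell_x}}{\ell_x!}.$$
For $\ell\le2N_0\le m/2$, the shape lies in $[0.4m,1.1m+1]$. Also $0\le\Lambda^+\le N_0+1\le m/4+1$. The first factor is thus at least $1-Ce^{-c_*m}\ge1-\eta/4$.

In the reference experiment, the counts are independent Poisson variables with means $\lambda(x)$. For $\ell\le2N_0$, the ratio $\rho$ of the slot probability of a transcript to its reference probability therefore satisfies
$$\rho\ge\Big(1-\frac\eta4\Big)e^{-(\Lambda^+-\Lambda)}\prod_{i=1}^\ell\frac{\lambda^-(x_i)}{\lambda(x_i)}\ge1-\frac\eta4-(\Lambda^+-\Lambda)-\sum_{i=1}^\ell\Big(1-\frac{\lambda^-(x_i)}{\lambda(x_i)}\Big).$$

**Step 4: Averaging.** The reference probability of $(x_1,\dots,x_\ell)$ does not depend on $Q$, so it is the same as for a nonadaptive adversary. The last sum therefore has reference expectation $\sum_x(\lambda(x)-\lambda^-(x))$. Moreover, $\Pr_{\rm ref}\{\ell>2N_0\}\le\eta/4$.

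By (12), the distance for the fixed tape is $\mathbb E_{\rm ref}(1-\rho)_+\le\eta/2+\Delta$. Adding the two costs from Step 1 gives (3).

### C.3 Utility

Each list has at most $B+1\le C\kappa h^2$ entries. By (2) and (7), a list contains a given value $v$ with probability at most
$$\frac{\mathbb E_\nu(K+1)}{u\theta}\le\frac{Csn_0}{un}\le\frac{CM}n.$$
There are $n$ slots, and on failure the answer has at most $M$ tuples. The expected answer size is thus at most $CM$. ∎

## D. PROOF OF THEOREM 4.2

Since $\ln(2u/\eta')\le3L$, Theorem 4.1 and (4) apply in every GVS. They give distance at most $2\eta'=\eta/G$ for $q$ queries.

The simulator runs the adversary and answers the first $q$ queries in each GVS from an independent reference experiment. At query $q+1$ in a GVS, it reads that histogram. It then samples the real records and generalization conditionally on the answers already given, and uses them from then on. If the conditional distribution is undefined, it proceeds arbitrarily. It reads at most $wq/(q+1)<w$ histograms.

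Replace the real interfaces by the simulated ones, one GVS at a time. In the step for $U$, the adversary and the other interfaces together form an adaptive adversary against $U$. The distribution of its view up to the $q$-th answer from $U$ changes by at most $\eta/G$. Given that view, the rest of the interaction has the same conditional distribution. Summing over the $G$ steps proves the theorem. ∎

## E. PROOF OF THEOREM 4.3

If the guarantee fails, some adversary outputs an interval of width $\varepsilon$ that contains $\mathrm{Res}(Q_A)$ with probability greater than $\delta p$. We show that this is impossible.

Given the histograms, $\mathrm{Res}(Q_A)$ has mean $\bar f|D|$ and variance at most $\gamma n_0G$. By Chebyshev's inequality, it is within $\tau=\sqrt{4\gamma n_0G/(\delta p)}$ of its mean, except with probability $\delta p/4$. Outside this event, a successful interval gives a set of at most
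$$l=(\varepsilon+2\tau)/\bar f+1$$
integers that contains $|D|$.

By Theorem 4.2, we may replace the adversary by the simulator at a cost of $\eta\le\delta p/4$. We may also assume that the simulator reads exactly $w-1$ histograms. This leaves $g=G-w+1\ge G/2$ GVS unread.

Given $\xi$ and everything the simulator has seen, the unread $I_U$ and $R_U$ retain their product distribution. Let $\Sigma$ be the sum of the unread $I_U$, and let $\rho$ be its largest posterior point probability. Condition further on all unread $R_U$ but one. The value of $|D|$ then determines both $\Sigma$ and the remaining $R_U$. Each value of $|D|$ thus has posterior probability at most $\rho/H$, and the adversary succeeds with probability at most
$$\delta p/2+l\,\mathbb E\rho/H.\tag{13}$$

Under the independent prior, $\Sigma\sim\mathrm{Bin}(g,1/2)$, so $\rho\le C/\sqrt G$.

Under the correlated prior, the $I_U$ that are read are i.i.d. given $\xi$, even when chosen adaptively. Their sum $j$ is therefore uniform on $\{0,\dots,w-1\}$. By Stirling's formula, the posterior density of $\xi$ satisfies
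$$w\binom{w-1}j\xi^j(1-\xi)^{w-1-j}\le\frac{Cw}{\sqrt{1+\min(j,\,w-1-j)}}.$$
The average of this bound over $j$ is at most $C\sqrt w$. Each point probability of $\mathrm{Bin}(g,\xi)$ integrates to $1/(g+1)$ over $\xi\in[0,1]$. Hence $\mathbb E\rho\le C\sqrt w/G$.

For large $n_0$ we have $H\ge(\gamma-1)n_0/4$. Also $\mathbb E[\mathrm{Res}(Q_A)]\le\bar f\gamma n_0G$. If $c_*$ is small enough, (6) makes the contribution of $\varepsilon$ to (13) at most $\delta p/4$. In both cases $\mathbb E\rho\le C/\sqrt G$, so the rest of $l$ contributes at most
$$\frac{C}{\bar f(\gamma-1)}\sqrt{\frac{\gamma}{\delta p\,n_0}}.$$
This is at most $\delta p/4$ for large $n_0$. So (13) is at most $\delta p$. ∎

## F. PROOF OF THEOREM 5.1

Fix the database and the sets $V_{RG}(t)$. All randomness below belongs to the attacker.

### F.1 A Two-Round Estimator

Let $\sigma\in[1/\ln u,1]$, $a=\sigma(\ln u)/16$ and $J\sim\mathrm{Poisson}(a)$. Following [13], define
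$$\varphi(j)=1-\Big(-\frac{1-\sigma}\sigma\Big)^j\Pr\{J\ge j\}.$$
Then $\varphi(0)=0$ and $|\varphi|\le1+\mathbb E\sigma^{-J}\le2u^{1/16}$. For $Z\sim\mathrm{Bin}(k,\sigma)$ with $k\ge1$,
$$1-\mathbb E\varphi(Z)=(1-\sigma)^k\,\mathbb E\Big[(-1)^J\binom{k-1}J\Big]=(1-\sigma)^ke^{-a}\mathcal L_{k-1}(a),$$
where $\mathcal L_i$ is the Laguerre polynomial. The inequality $|\mathcal L_i(a)|\le e^{a/2}$ for $a\ge0$ [18, (7.21.3)] gives
$$|1-\mathbb E\varphi(Z)|\le u^{-\sigma/32}.\tag{14}$$

*Round 1.* Query each value independently with probability $\sigma$. For each $v$, let $A_v$ be the answer to $v$ with all tuples seen in this round removed. Call $v$ *heavy* if $|A_v|>Mu^{1/4}$. Querying $v$ reveals whether it is heavy.

*Round 2.* Again query each value independently with probability $\sigma$. Let $Z_t$ be the number of non-heavy values $v$ queried in this round with $t\in A_v$. Output
$$Y(\sigma)=\sum_{t\text{ seen in round 1}}f(t)+\sum_{\text{other }t}f(t)\varphi(Z_t).$$
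The attacker can compute this because $\varphi(0)=0$.

Let $Y^*$ be the sum of $f$ over the tuples that are seen in round 1 or lie in some non-heavy $A_v$. By (14),
$$\big|\mathbb E[Y\mid\text{round 1}]-Y^*\big|\le u^{-\sigma/32}\,Y^*.\tag{15}$$
Changing one decision in round 2 changes $Y$ by at most $4u^{1/16}\cdot Mu^{1/4}$. The Efron–Stein inequality therefore gives
$$\mathrm{Var}(Y\mid\text{round 1})\le16(uM)^2u^{-3/8}.\tag{16}$$

With $k_t=|V_{RG}(t)|$, we have $\mathbb E\sum_v|A_v|=\sum_tk_t(1-\sigma)^{k_t}\le n/\sigma$. When $n\le uM$, it follows that
$$\mathbb E[\text{number of heavy values}]\le u^{3/4}\ln u.\tag{17}$$

Let $S$ be the true sum of $f$ over the tuples of $U$. A tuple omitted from $Y^*$ has a heavy true value, and each value is the true value of at most $M$ tuples. Hence $\mathbb E(S-Y^*)^2\le(uM)^2u^{-1/4}\ln u$. Combining this with (15) and (16),
$$\mathbb E(Y(\sigma)-S)^2\le C(uM)^2u^{-\sigma/16}.\tag{18}$$

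### F.2 Parts (a) and (b)

Put $Y_0=0$ and $Y_i=Y(i/\ln u)$ for $1\le i\le\lfloor\ln u\rfloor$. At the last level, $i=\lfloor\ln u\rfloor+1$, query all of $U$ and put $Y_i=S$. Level $i$ has expected cost at most $2iu/\ln u$. By (18), its mean squared error is at most $C(uM)^2e^{-i/16}$.

As in [14], choose one level $i\ge1$ with probability $p_i\propto e^{-i/32}$, and output $(Y_i-Y_{i-1})/p_i$. The expectation telescopes to $S$. The second moment is at most $C(uM)^2\sum_ie^{-i/32}$, and the expected cost is at most $C(u/\ln u)\sum_iie^{-i/32}$. This proves (a).

For (b), apply (a) to a uniformly random GVS, multiply by $G$, and average $w$ independent copies. The variance is at most $C(GuM)^2/w$, and $GuM=\kappa Gn_0\le\kappa|D|$.

### F.3 Part (c)

Choose any $u'=\lceil2r\rceil\le u$ values of $U$, so that $n_0\le u'M/2$. Run F.1 on these values, with $u'$ in place of $u$, $f=1$ and $\sigma=100/\ln u'$, which is at most 1 for large $r$. Bounds (15) and (16) remain valid, and the factor in (15) is less than $0.05$. Declare the GVS full if round 2 meets more than $\sigma u'/20$ heavy values, or if $Y>0.7u'M$.

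Suppose $n=n_0$. Then (17) applies with $u'$, so round 2 meets $o(\sigma u')$ heavy values in expectation. The conditional mean of $Y$ is at most $1.05n_0\le0.525u'M$. By Markov's inequality and (16), the test errs with probability $o(1)$.

Suppose instead that every value has $M$ tuples. If more than $u'/10$ of the chosen values are heavy, round 2 meets more than $\sigma u'/20$ of them with probability $1-o(1)$. Otherwise $Y^*\ge0.9u'M$, so the conditional mean of $Y$ is at least $0.85u'M$. By (16), the error probability is again $o(1)$.

The number of queries is $\mathrm{Bin}(2u',\sigma)$. Stopping after $4\sigma u'=O(r/\ln r)$ queries adds only $o(1)$ to the error probability. ∎
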